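\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Global convergence of the Ptychographic Iterative Engine and the sharp phase threshold of the flat initial guess}
\author{Claude}
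\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ptychographic Iterative Engine (PIE) is a stochastic gradient descent for the amplitude loss, and its known guarantees concern critical points. We show when it finds the true object. We consider one localized speckle probe, polylogarithmically many prescribed overlapping scan positions, and step parameters of inverse polylogarithmic size. The iteration is not modified, and neither resampling nor spectral initialization is used. From the usual flat initial guess, PIE converges linearly with high probability to any given object that is bounded away from zero and whose phases lie in an arc shorter than $\pi$. The constant $\pi$ is sharp: for every longer arc, PIE can be trapped near a spurious local minimizer, even with the complete spectrogram. An initial guess that is flat on one small patch and random elsewhere removes all restrictions on the phases outside the patch.
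\end{abstract}

\section{Introduction}

In ptychography, a localized probe is moved across a specimen, and the specimen is computed from the diffraction patterns of overlapping regions. The Ptychographic Iterative Engine (PIE) \cite{RF} and its descendants \cite{MR} are standard tools for this computation. Each step corrects the current estimate with one pattern, and the first estimate is usually a constant image. This works well for many specimens. For strong phase objects, however, the flat start can leave phase singularities in the reconstruction \cite{Wit}.

Melnyk \cite{M22} identified PIE as an instance of Stochastic Amplitude Flow. He deduced that, for decaying steps, the loss converges and the smallest gradient norm seen so far tends to zero. The analysis was extended to an unknown probe in \cite{M23}. These results hold for every probe, but they do not say whether the iterates approach the specimen.

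The recovery guarantees that we know of are local, concern other algorithms, or concern other measurements. Chen and Fannjiang \cite{CF} prove geometric convergence of projection methods with a random probe from a sufficiently accurate start, and \cite{BEB} gives a basin of attraction for a gradient method. Lifting followed by angular synchronization provably recovers the object for suitable probes \cite{IPSV,PS}. The lack of a global guarantee for projection methods with local measurements is pointed out in \cite{PS}. For independent masks covering the whole object, there are guarantees after spectral initialization \cite{CLS,HW} and for overparameterized losses \cite{CJWX}. Convergence from uninformed starting points is known for independent Gaussian measurement vectors \cite{CCFM,TV}.

Our contribution is a global theory of PIE for a single random probe. It has three parts. First, PIE converges linearly from the flat start if the phase range of the object is less than $\pi$. Second, $\pi$ cannot be replaced by a larger constant, and the decaying steps of \cite{M22} can keep the iterates away from the object forever. Third, the phase condition is needed only on one patch, of arbitrarily small fixed relative area, if the rest of the initial guess is random. To our knowledge, these are the first guarantees that PIE reaches the true object from a data-independent start. They hold for noiseless data and a known probe, with constants that depend on the ratio of object area to probe area.

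The proofs compare PIE with its gradient flow averaged over the probe, in the spirit of the ODE method \cite{Ben}. After division by the object, this flow couples the pixels with nonnegative coefficients, like a network of phase oscillators. From the theory of such networks we borrow two ideas, the invariance of a half circle \cite{DB} and the stability of twisted states \cite{WSG}. Synchronization has been used in ptychography before, to design initializations and direct solvers \cite{MTW,IPSV}. Here it describes PIE itself. The main technical difficulties are that the gradient is discontinuous, that all patterns share one random probe, and that the data are reused.

Section~\ref{s:pie} recalls PIE. Section~\ref{s:main} states the main theorem and then treats the flat and the seeded initial guess. The proofs are collected in Section~\ref{s:proofs}, and Section~\ref{s:concl} concludes.

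\subsection{Notation}

Pixels are indexed by a finite abelian group $\cG$ of order $d\ge3$, for example $\mathbb Z_d$ or $\mathbb Z_N^2$. We use the normalized inner product $\ip zh=d^{-1}\sum_jz_j\bar h_j$ on $\CC^{\cG}$, with norm $\norm z$. The unnormalized Euclidean norm is $|z|_2$, and for matrices $\norm\cdot$ is the spectral norm. We set
\[
\dist(z,x)=\min_{|\zeta|=1}\norm{z-\zeta x}.
\]
If $\zeta$ attains the minimum, then $h=z-\zeta x$ satisfies $\min_{\theta\in\RR}\norm{h-i\theta\zeta x}=\norm h$.

The shifts are $(S_sz)_j=z_{j-s}$. The unitary Fourier transform is $(Fz)_k=d^{-1/2}\sum_j\overline{k(j)}z_j$, where $k$ runs over the characters of $\cG$. Products $\circ$, quotients and functions of vectors act entrywise, and $\sgn u=u/|u|$ with $\sgn0=0$.

The letters $C_0,c_0$ denote positive absolute constants. The letters $C,c$ denote positive constants that may depend on the fixed parameters of the theorem at hand, but not on $d$, the number of scan positions or the steps. All of them may change from line to line.

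\section{Ptychographic Iterative Engine}\label{s:pie}

Let $x\in\CC^{\cG}$ be the object, $w\in\CC^{\cG}$ the probe, and $\mathcal R\subseteq\cG$ a set of $R$ scan positions. We write $\av_s$ for the average over $s\in\mathcal R$. The data are
\[
y^s=|A_sx|^2,\qquad A_s=F\diag(S_sw),\qquad s\in\mathcal R .
\]
The amplitude loss and its generalized Wirtinger gradient are
\[
\mathcal L(z)=\av_s\norm{\,|A_sz|-\sqrt{y^s}\,}^2,\qquad G(z)=\av_sg_s(z),
\]
where $g_s(z)=A_s^*\big(A_sz-\sqrt{y^s}\circ\sgn(A_sz)\big)$. As shown in \cite{M22}, PIE with parameters $\alpha_t>0$ is the iteration
\begin{equation}\label{e:pie}\tag{PIE}
z^{t+1}=z^t-\mu_tg_{s_t}(z^t),\qquad\mu_t=\alpha_t/\norm w_\infty^2 .
\end{equation}
As in that paper, the positions $s_t$ are drawn independently and uniformly from $\mathcal R$. The parameters $\alpha_t$ are deterministic. Two properties follow directly from the definition:
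\begin{equation}\label{e:basic}
g_s(\zeta z)=\zeta g_s(z)\ \text{ for }|\zeta|=1,\qquad\norm{g_s(z)}\le\norm w_\infty^2\dist(z,x).
\end{equation}
We also use the descent lemma \cite[Lemma 2.1]{M22}, which here gives
\begin{equation}\label{e:descent}
\mathcal L(z+h)\le\mathcal L(z)+2\RE\ip{G(z)}h+\norm w_\infty^2\norm h^2 .
\end{equation}
For the steps
\begin{equation}\label{e:decay}
\alpha_t=\alpha_0(1+t)^{-1/2-\theta},\qquad0<\theta<1/2,
\end{equation}
it is proved in \cite{M22} that, almost surely, $\mathcal L(z^t)$ converges and $\min_{i\le t}\norm{G(z^i)}\to0$.

\section{Global convergence for a speckle probe}\label{s:main}

We model the probe as an envelope filled with speckle, an idealization of illumination through a diffuser \cite{Mai}. Our assumptions involve one parameter $\nu\in(0,1)$.
\begin{itemize}
\item[(A1)] The probe is $w=\varphi\circ\eta$. The envelope $\varphi$ is deterministic with $\norm\varphi_\infty\le1$, and $\eta$ has independent standard complex Gaussian entries.
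\item[(A2)] The set $\mathcal R$ is deterministic. Let $\kappa_s=S_s|\varphi|^2$ and $K_{j,l}=d^{-1}\av_s\kappa_s(j)\kappa_s(l)$. For some integer $1\le m\le1/\nu$, all entries of $K^m$ are at least $\nu/d$.
\item[(A3)] The object is deterministic, and $\nu\le|x_j|\le1$ for all $j$.
\end{itemize}
The probe, the positions $s_t$ and any random entries of $z^0$ are independent of each other.

Condition (A2) says that any two pixels are joined by a chain of overlapping illuminations. For example, let $\cG=\mathbb Z_N^D$ with $N$ large, and let $|\varphi|\ge\omega$ on a cube of side $\omega N$. Suppose that every cube of side $\omega N/4$ contains at least a fraction $\omega'$ of the scan positions, as it does for a sufficiently fine raster. Then $K_{j,l}\ge\omega^4\omega'/d$ whenever $j$ and $l$ differ by at most $\omega N/2$ in each coordinate. Chaining $O(1/\omega)$ such steps gives (A2) with $\nu$ depending only on $\omega,\omega',D$.

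\begin{theorem}\label{t:main}
There is an absolute constant $B$ such that for all $\nu,p\in(0,1)$ there are $C,c>0$ with the following property. Assume (A1)--(A3), and let $U\subseteq\cG$ satisfy $|U|\ge\nu d$. On $U$, let $z^0$ be deterministic with
\begin{equation}\label{e:seed}
|z^0_j|\le1,\qquad\RE(\zeta z_j^0\bar x_j)\ge\nu,\qquad j\in U,
\end{equation}
for some $|\zeta|=1$. Outside $U$, let the entries of $z^0$ be independent and uniform on the unit circle. If
\[
R\ge C\log^Bd\qquad\text{and}\qquad\sup_t\alpha_t\le(C\log^Bd)^{-1},
\]
then, with probability at least $1-p$, the iterates of \eqref{e:pie} satisfy
\[
\dist(z^t,x)\le C\exp\Big(-\frac c{\log d}\sum_{i<t}\alpha_i\Big)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

Thus PIE converges to $x$ whenever $\sum_t\alpha_t=\infty$. This covers both \eqref{e:decay} and constant steps. With the largest admissible constant step, accuracy $\varepsilon$ is reached after $O(\log^{B+1}d\,\log(1/\varepsilon))$ iterations of two Fourier transforms each. The starting point need not be close to $x$, and its correlation with $x$ may be an arbitrarily small constant.

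\begin{remark}
The sampling of positions enters the proofs only through unbiasedness and \eqref{e:basic}. Hence all results also hold for Stochastic Amplitude Flow with uniform sampling and any batch size, and for Amplitude Flow, with the same steps $\mu_t$.
\end{remark}

\subsection{The flat initial guess}

Taking $U=\cG$ and decreasing $\nu$ gives a guarantee for the usual start.

\begin{corollary}\label{c:flat}
Assume (A1)--(A3), and suppose that the phases of all $x_j$ lie in an arc of length $\pi-\varepsilon$ with $\varepsilon>0$. Then Theorem~\ref{t:main} applies to $z^0=(1,\dots,1)$, with constants depending on $\nu,p,\varepsilon$.
\end{corollary}

No smoothness of $x$ is required. The next theorem shows that $\pi$ is the exact threshold, and that using every scan position does not raise it.

\begin{theorem}\label{t:trap}
There are absolute constants $B,\omega_0>0$ with the following property. Let $\cG=\mathcal R=\mathbb Z_N^D$ and $0<\omega\le\omega_0$. Assume (A1), where $\varphi$ is the indicator of $\{0,\dots,\lfloor\omega N\rfloor\}^D$. For all $\varepsilon,p\in(0,1)$ there is $C=C(\varepsilon,p,\omega,D)$ such that, if $d\ge C$, there is an object with
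\[
|x_j|=1,\qquad|\arg x_j|\le(\pi+\varepsilon)/2,\qquad j\in\cG,
\]
for which the following holds. Let $z^0=(1,\dots,1)$, let $\alpha_t\le(C\log^Bd)^{-1}$ be nonincreasing, and let $T\in\mathbb N\cup\{\infty\}$. With probability at least
\[
1-p-\sum_{t<T}\exp(-\alpha_t^{-1/2}),
\]
we have $\dist(z^t,x)\ge1/2$ for all $t<T$, and $\mathcal L$ has a local minimizer $z$ with $\dist(z,x)\ge1/2$.
\end{theorem}

For the steps \eqref{e:decay}, the sum is at most $C_0\alpha_0^4$ even for $T=\infty$. With high probability, PIE then never approaches the object, although the guarantee of \cite{M22} holds.

The failure is not caused by an ambiguity of the data. For a lag $l$, the pattern $y^s$ determines $\sum_jw_{j-s}\bar w_{j+l-s}x_j\bar x_{j+l}$. If $l$ is zero or a coordinate vector, this is a convolution in $s$ with a vector whose Fourier coefficients are almost surely nonzero. So the data determine these products $x_j\bar x_{j+l}$, and hence $x$ up to a global phase. This is the usual Wigner deconvolution argument.

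\subsection{A seeded initial guess}

The flat start fails because different regions lock to incompatible phases. Theorem~\ref{t:main} shows how to prevent this: one region is given a head start, and its phase spreads over the whole field.

\begin{corollary}\label{c:seed}
Assume (A1)--(A3). Suppose that on a set $U$ with $|U|\ge\nu d$ the phases of $x$ lie in an arc of length $\pi-\varepsilon$ with $\varepsilon>0$. Let $z^0$ equal $1$ on $U$ and have independent entries, uniform on the unit circle, elsewhere. Then Theorem~\ref{t:main} applies, with constants depending on $\nu,p,\varepsilon$, whatever the phases of $x$ outside $U$.
\end{corollary}

An empty part of the field of view can serve as $U$. If $x$ is sampled from a Lipschitz transmission function, so can any sufficiently small square. The phase may then wind any number of times across the specimen.

\section{Proofs}\label{s:proofs}

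\subsection{Gaussian averages}

Define $\ip zh_s=\ip{\kappa_s\circ z}h$, with seminorm $\norm z_s\le\norm z$, and let $\varpi=\norm\varphi^2$.

\begin{lemma}\label{l:gap}
We have $\varpi\ge\nu$ and $\av_s\kappa_s(j)\ge\nu$ for all $j$. If $c\le|z_j|\le1$ for all $j$, then for all $h$, all real $\theta_s$ and all unimodular $\zeta_s$,
\[
\av_s\norm{h-i\theta_sz}_s^2\ge c\min_{\theta\in\RR}\norm{h-i\theta z}^2,\qquad\av_s\norm{h-\zeta_sz}_s^2\ge c\dist(h,z)^2 .
\]
\end{lemma}

\begin{proof}
The matrix $K$ is symmetric, and its $j$th row sum is $\varpi\av_s\kappa_s(j)\le1$. This is at least the $j$th row sum of $K^m$, which gives the first claim. Let $q\in\CC^{\cG}$ have mean $q_0$. Telescoping along paths of length $m$ gives, for any complex numbers $a_s$,
\[
2\nu\norm{q-q_0}^2\le\frac1d\sum_{j,l}(K^m)_{j,l}|q_j-q_l|^2\le\frac{m^2}d\sum_{j,l}K_{j,l}|q_j-q_l|^2\le4m^2\av_s\norm{q-a_s}_s^2 .
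\]
For the first inequality, apply this to $\IM(h/z)$ and use $\av_s\kappa_s\ge\nu$ for $\RE(h/z)$. For the second, apply it to $q=h/z$. Then use $\av_s\norm{q-\zeta_s}_s^2\ge\nu\norm{|q|-1}^2$ and $\big||q_0|-1\big|\le\norm{q-q_0}+\norm{|q|-1}$.
\end{proof}

For complex numbers $u\ne0$, $v$ and $\Delta$, put $W=|v|/|u|$ and
\begin{align*}
\cJ&=\RE\big[\big(\Delta-|v|(\sgn(u+\Delta)-\sgn u)\big)\bar\Delta\big],\\
\cQ&=|\Delta|^2-W\big(\IM(\Delta\,\overline{\sgn u})\big)^2=(1-\tfrac W2)|\Delta|^2+\tfrac W2\RE\big((\sgn u)^2\bar\Delta^2\big).
\end{align*}
We have $\sgn(1+a)=1+i\IM a+O(|a|^2)$ for $|a|\le1/2$, and $\sgn$ is bounded. With $a=\Delta/u$, this gives
\begin{equation}\label{e:scalar}
|\cJ-\cQ|\le C_0W|\Delta|^2\min\{|\Delta|/|u|,1\},\qquad\cJ\ge-2|v||\Delta| .
\end{equation}

From now on, $u,v,\Delta$ are the $k$th entries of $A_sz,A_sx,A_sh$. For deterministic $z$ and $h$, they are jointly circular Gaussian with covariances given by $\ip\cdot\cdot_s$, for every $k$. We repeatedly use that a nondegenerate circular Gaussian satisfies $\E|u|^{-r}<\infty$ for $r<2$. Define
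\[
\Gamma(z)=\E G(z),\qquad H_{s,z}(h)=\E\cQ,\qquad H_z=\av_sH_{s,z},
\]
and
\[
n_s=\norm z_s,\qquad b_s=\norm x_s,\qquad\sigma_s=\ip zx_s,\qquad\rho_s=\frac{|\sigma_s|^2}{n_s^2b_s^2}.
\]
We only consider points with all $n_s>0$. Note that $\nu^{3/2}\le b_s\le1$ and that $H_{s,\zeta z}(\zeta h)=H_{s,z}(h)$ for $|\zeta|=1$.

The classical formula for correlated Rayleigh variables \cite{Mid} states that
\[
\E|u||v|=n_sb_s\Psi(\rho_s),\qquad\Psi(\rho)=\frac\pi4\,{}_2F_1(-\tfrac12,-\tfrac12;1;\rho)=\frac\pi4\sum_{l\ge0}\binom{1/2}l^2\rho^l .
\]
The coefficients are positive and $O(l^{-3})$, so $\Psi'$ is H\"older continuous of order $1/2$ on $[0,1]$. Gauss's summation formula gives $\Psi(1)=1$ and $\Psi'(1)=1/4$. Hence
\begin{equation}\label{e:psi}
\frac\pi4\le\Psi\le1,\qquad\frac\pi{16}\le\Psi'\le\frac14,\qquad\frac\pi{16}(1-\rho)\le1-\Psi(\rho)\le\frac{1-\rho}4 .
\end{equation}
Finally, set
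\[
\gamma_s=\frac{b_s}{n_s}\big(\Psi(\rho_s)-2\rho_s\Psi'(\rho_s)\big),\qquad\beta_s=\frac{2\Psi'(\rho_s)}{n_sb_s},\qquad\Gamma_s(z)=(1-\gamma_s)z-\beta_s\sigma_sx .
\]
Then $0\le\gamma_s\le b_s/n_s$, $\beta_s>0$ and $|\beta_s\sigma_s|\le1/2$. At $z=x$ we have $\gamma_s=1/2$.

\begin{lemma}\label{l:gauss}
The following statements hold. They remain true for any positive semidefinite Hermitian form in place of $\ip\cdot\cdot_s$ and Gaussian variables with the corresponding covariances.
\begin{itemize}
\item[(a)] $\ell_s:=\E(|u|-|v|)^2=(n_s-b_s)^2+2n_sb_s(1-\Psi(\rho_s))\ge\frac\pi{16}\min_{|\zeta|=1}\norm{z-\zeta x}_s^2$.
\item[(b)] $\E[(u-|v|\sgn u)\bar\Delta]=\ip{\Gamma_s(z)}h_s$.
\item[(c)] $H_{s,x}(h)\ge\frac12\min_{\theta\in\RR}\norm{h-i\theta x}_s^2$.
\item[(d)] $|H_{s,z}(h)-H_{s,z'}(h)|\le C_0b_s\norm{z-z'}_s^{1/4}\min\{\norm z_s,\norm{z'}_s\}^{-5/4}\norm h_s^2$.
\item[(e)] $H_{s,z}(h+i\theta z)=H_{s,z}(h)+2\theta\RE\ip{i\Gamma_s(z)}h_s+\theta^2\RE\ip{\Gamma_s(z)}z_s$ for $\theta\in\RR$.
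\end{itemize}
\end{lemma}

\begin{proof}
The minimum in (a) equals $(n_s-b_s)^2+2n_sb_s(1-\sqrt{\rho_s})$, so (a) follows from \eqref{e:psi}. Differentiating both expressions for $\ell_s$ in the directions $h$ and $ih$ gives (b).

For (c), write $h=ax+h'$ with $\ip{h'}x_s=0$. The Gaussian variable belonging to $h'$ is independent of $v$. Therefore
\[
H_{s,x}(h)=\E\big(\RE(\Delta\,\overline{\sgn v})\big)^2=(\RE a)^2b_s^2+\tfrac12\norm{h'}_s^2\ge\tfrac12\norm{h-i(\IM a)x}_s^2 .
\]

For (d), both $f(u)=1/|u|$ and $f(u)=u^2/|u|^3$ satisfy
\[
|f(u)-f(u')|\le C_0|u-u'|^{1/4}\big(|u|^{-5/4}+|u'|^{-5/4}\big).
\]
Insert this in the second formula for $\cQ$ and apply H\"older's inequality, with exponent $3/2$ on the negative powers.

For (e), replacing $\Delta$ by $\Delta+i\theta u$ adds $(1-W)\big(2\theta\RE(iu\bar\Delta)+\theta^2|u|^2\big)$ to $\cQ$. Since $(1-W)u=u-|v|\sgn u$, the claim follows from (b).
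\end{proof}

By (b), the mean gradient is
\begin{equation}\label{e:mean}
\Gamma(z)=\av_s\kappa_s\circ\big((1-\gamma_s)z-\beta_s\sigma_sx\big).
\end{equation}

\subsection{Concentration for shifts of one probe}

We use three published inequalities. Let $\eta'$ be an independent copy of $\eta$. Let $X(\eta)$ be a smooth map into a finite-dimensional normed space such that $X$ and its derivative grow at most polynomially. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} states that
\begin{equation}\label{e:pisier}
\E\norm{X-\E X}^r\le(\pi/2)^r\,\E\norm{\mathrm DX(\eta)[\eta']}^r,\qquad r\ge1 .
\end{equation}
A centered Gaussian $d\times d$ matrix $Y$ satisfies \cite[Theorem 4.1.1]{Tro}
\begin{equation}\label{e:nck}
\E\norm Y\le\sqrt{2\log(2d)}\,\max\{\norm{\E YY^*},\norm{\E Y^*Y}\}^{1/2}.
\end{equation}
Let $\epsilon$ be a vector of independent random signs and $P_J$ the projection onto the coordinates in $J$. The lemma of Rudelson and Vershynin \cite[Lemma 3.8]{RV}, applied to the columns of $\sqrt dF$, gives
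\begin{equation}\label{e:rv}
\E\max_{|J|\le r}\norm{P_JF\diag(\epsilon)F^*P_J}\le C_0\sqrt{r/d}\,\log^2d .
\end{equation}

For a vector or matrix $A$, write $A^+=A$, and let $A^-=\bar A$ be its entrywise conjugate. For $f:\CC^2\to\CC$, define
\[
T_f^\pm=\av_sA_s^*\diag\big(f(A_sz,A_sx)\big)A_s^\pm .
\]
All summands depend on the same probe. Nevertheless, their average concentrates for every set of positions.

\begin{lemma}\label{l:conc}
Let $M\ge2$, and let $z$ be deterministic with $\norm z_\infty\le M$. Let $f$ be even, bounded by $M$ and $M$-Lipschitz. Then
\[
\E\norm{T_f^\pm-\E T_f^\pm}\le(M\log d)^{C_0}R^{-c_0}.
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound with $R^{-1/4}$ for smooth $f$ whose first and second derivatives are also bounded by $M$. Indeed, convolution with an even bump function of width $a$ changes $T_f^\pm$ by at most $Ma\norm w_\infty^2$ and makes the second derivatives at most $C_0M/a$. One then takes $a$ to be a small power of $1/R$.

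Write $X\prec a$ if $(\E|X|^r)^{1/r}\le(Mr\log d)^{C_0}a$ for all $r\ge2$. This relation respects sums, products and maxima of $d^{C_0}$ variables, and $\norm w_\infty\prec1$. By \eqref{e:pisier}, a scalar function $X(\eta)$ whose gradient has Euclidean norm $\prec a$ satisfies $X-\E X\prec a$.

\emph{Step 1: centering.} The number $f_s^0=\E f(u,v)$ does not depend on $k$. The only nonzero entries of $\av_sf_s^0A_s^*A_s^\pm$ are at the places $(j,\pm j)$, and they equal $\av_sf^0_s\bar w_{j-s}w^\pm_{\pm j-s}$. The positions are distinct, so the gradient of each entry has norm $\prec R^{-1/2}$. This part therefore satisfies the claim. From now on we replace $f$ by $f-f_s^0$ in the $s$th summand.

\emph{Step 2: kernels.} Define
\[
\check f_s(j)=d^{-1}\sum_kk(j)f\big((A_sz)_k,(A_sx)_k\big).
\]
By Parseval's identity, $|\check f_s|_2\le2M$, and $\eta\mapsto\check f_s$ is $C_0M^2d^{-1/2}$-Lipschitz for $|\cdot|_2$. Its mean is zero, so $\norm{\check f_s}_\infty\prec d^{-1/2}$. The four Wirtinger derivatives of $f$ are odd and hence have mean zero. Their kernels therefore obey the same bound. The chain rule gives
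\[
\frac{\partial\check f_s(j)}{\partial\eta_l}=\frac{\varphi_l}{\sqrt d}\Big(z_{l+s}(\partial_uf)^\vee_s(j-l-s)+x_{l+s}(\partial_vf)^\vee_s(j-l-s)\Big)\prec\frac1d,
\]
and the same bound holds for $\partial/\partial\bar\eta_l$.

Let $X_s=F^*\diag(f(A_sz,A_sx))A_s^\pm$, so that $\norm{X_s}\prec1$. We claim that, for $s\ne s'$,
\begin{equation}\label{e:entries}
(X_sX_{s'}^*)_{j,j'}=\sum_l\check f_s(j\mp l)\,\overline{\check f_{s'}(j'\mp l)}\,w^\pm_{l-s}w^\mp_{l-s'}\prec d^{-1/2}.
\end{equation}
The Lipschitz bound and the bounds on $|\check f_s|_2$ and $\norm{\check f_s}_\infty$ show that the gradient of this sum has norm $\prec d^{-1/2}$. To bound its mean, apply Gaussian integration by parts in $\eta_{l-s}$ to the $l$th term. The factor $w_{l-s'}$ does not depend on $\eta_{l-s}$, so the derivative falls on one of the two kernels. Each of the $d$ terms thus has mean $\prec d^{-3/2}$. This proves \eqref{e:entries}.

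\emph{Step 3: the derivative.} Let $w'=\varphi\circ\eta'$, and let $\E'$ denote the expectation over $\eta'$. The matrix $R\,\mathrm DT_f^\pm(\eta)[\eta']$ is a sum of six matrices $Y$, each centered Gaussian given $\eta$. Since $R\le d$, by \eqref{e:pisier} and \eqref{e:nck} it suffices to show that each satisfies
\begin{equation}\label{e:var}
\norm{\E'YY^*}+\norm{\E'Y^*Y}\prec R+R^2d^{-1/2}.
\end{equation}

Differentiating the left factor gives $Y=\sum_s\diag(S_s\bar w')X_s$. Here
\[
\E'Y^*Y=\sum_sX_s^*\diag(\kappa_s)X_s
\]
has norm $\prec R$. The $(s,s')$ term of $\E'YY^*$ is supported on the places $(j,j')$ with $j-s=j'-s'$. Its norm is therefore at most the largest modulus of an entry of $X_sX_{s'}^*$, and \eqref{e:var} follows from \eqref{e:entries}. Differentiating the right factor gives the adjoint of such a matrix, with $\bar f$ in place of $f$, or its transpose.

The four remaining matrices have the form $Y=\sum_sA_s^*\diag(\psi_s\circ u'_s)A_s^\pm$. Here $\norm{\psi_s}_\infty\le M$, and $u_s'$ is $F(S_sw'\circ z)$, $F(S_sw'\circ x)$ or the conjugate of one of these. The $(s,s')$ term of $\E'YY^*$ is
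\[
A_s^*\diag(\psi_s)\Big[\E'\big(u'_s(u'_{s'})^*\big)\circ(A_sA_{s'}^*)^\pm\Big]\diag(\bar\psi_{s'})A_{s'}.
\]
Up to diagonal unitary factors on both sides, the covariance matrix is $F\diag(a)F^*$ with a deterministic vector $a$ such that $\norm a_\infty\le M^2$. Moreover, $A_sA_{s'}^*=F\diag(o)F^*$ with $o_l=w_{l-s}\bar w_{l-s'}$. Conjugating such a matrix conjugates and reflects its symbol, and
\[
\big(F\diag(a)F^*\big)\circ\big(F\diag(o)F^*\big)=F\diag(d^{-1}a*o)F^*,
\]
where $(a*o)_j=\sum_la_{j-l}o_l$. For $s\ne s'$, each entry of $d^{-1}a*o$ has mean zero and a gradient of norm $\prec d^{-1/2}$. The same is true after conjugating and reflecting $o$. So the bracket has norm $\prec d^{-1/2}$ for $s\neq s'$, and norm $\prec1$ for $s=s'$. The terms of $\E'Y^*Y$ have the same form. This proves \eqref{e:var}.
\end{proof}

The next lemma shows that small sets of detector pixels carry little energy, even if they are chosen adversarially. An estimate of this kind is used for independent masks in \cite{HW}.

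\begin{lemma}\label{l:small}
For $\theta>0$, let $\Lambda(\theta)$ be the maximum of $\norm{\av_sA_s^*P_{J_s}A_s}$ over all sets with $|J_s|\le\theta d$. Then $\E\Lambda(\theta)\le C_0(R^{-1/2}+\theta^{1/4})\log^2d$.
\end{lemma}

\begin{proof}
Squaring the matrix gives
\[
\Lambda(\theta)^2\le\norm w_\infty^2\av_s\av_{s'}\Lambda_{s,s'},\qquad\Lambda_{s,s'}=\max_{|J|\le2\theta d}\norm{P_JF\diag(o)F^*P_J},
\]
with $o_l=w_{l-s}\bar w_{l-s'}$. We have $\E\Lambda_{s,s}\le\E\norm w_\infty^2\le C_0\log d$. For $s\ne s'$, the graph joining $l$ to $l\pm(s-s')$ has degree at most two and can be colored with three colors. Within one color class the $o_l$ are independent and symmetric, so they may be multiplied by independent signs. The contraction principle and \eqref{e:rv} now give $\E\Lambda_{s,s'}\le C_0\sqrt\theta\log^3d$. The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The variable $\norm w^2$ has mean $\varpi\ge\nu$ and variance at most $1/d$. Together with a union bound, this shows that the event
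\[
\mathcal E=\{\nu/2\le\norm w_\infty^2\le3\log d\}
\]
has probability at least $1-C/d$. Although $G$ is discontinuous, it has the following one-sided expansion. The bound is uniform in $h$, which is what allows PIE to reuse the data.

\begin{proposition}\label{p:exp}
Let $z$ be deterministic with $\norm z_\infty\le C$ and $\min_s\norm z_s\ge c$, and let $\delta\in(0,1)$. There are $E_1,E_2\ge0$, measurable in $(\eta,z)$, with
\[
\E E_1\le C(\delta+1/R)^{c_0}\log^{C_0}d,\qquad\E E_2\le CR^{-c_0}\log^{C_0}d,
\]
such that on $\mathcal E$, for all $h$ with $\norm h\le\delta$,
\[
\RE\ip{G(z+h)-\Gamma(z)}h\ge H_z(h)-E_1\norm h^2-E_2\norm h .
\]
For $z=x$ one can take $E_2=0$.
\end{proposition}

\begin{proof}
Let $[\,\cdot\,]$ denote the average over $(s,k)$. Then $\RE\ip{G(z+h)-G(z)}h=[\cJ]$. Fix $\varepsilon\in(0,1]$ and $W_0>0$, to be chosen below. Let $\chi(u,v)\in[0,1]$ be a $C_0/\varepsilon$-Lipschitz function of $|u|$ and $|v|$. We require $\chi=0$ if $|u|\le\varepsilon$ or $|v|\ge2/\varepsilon$, and $\chi=1$ if $|u|\ge2\varepsilon$ and $|v|\le1/\varepsilon$. Then $\mathbb P(\chi<1)\le C\varepsilon^2$. Put
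\[
V=W\min\{\sqrt\delta/|u|,1\}+(W-W_0)_+,\qquad I=1_{\{|\Delta|>\sqrt\delta\}}.
\]
Since $W\min\{|\Delta|/|u|,1\}\le V+W_0I$, the bounds \eqref{e:scalar} give
\begin{equation}\label{e:split}
\cJ\ge\chi\,(\cQ-C_0V|\Delta|^2)-C_0W_0I|\Delta|^2-2(1-\chi)|v||\Delta| .
\end{equation}

The average of the first term is $\ip{T^+_{f_1}h}h+\RE\ip{T^-_{f_2}\bar h}h$, where
\[
f_1=\chi\,(1-W/2-C_0V),\qquad f_2=\chi W(\sgn u)^2/2 .
\]
Lemma~\ref{l:conc} applies to both functions with $M=C\varepsilon^{-3}$. It lets us replace the two matrices by their means. For deterministic $h$, H\"older's inequality shows that the resulting form differs from $H_z(h)$ by at most
\[
C_0\norm h^2\max_s\norm{(1-\chi)(1+W)+V}_{L^{5/4}}\le C(\varepsilon^{c_0}+\delta^{1/8}+W_0^{-1/4})\norm h^2 .
\]
Here we used $V\le\delta^{1/8}W|u|^{-1/4}+W_0^{-1/4}W^{5/4}$ and $(5/4)^2<2$.

On $\mathcal E$ we have $\norm{A_sh}^2\le3\delta^2\log d$. So for each $s$, at most $3\delta d\log d$ indices $k$ have $I=1$. Hence
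\[
[I|\Delta|^2]\le\Lambda(3\delta\log d)\norm h^2,
\]
and Lemma~\ref{l:small} controls the second term of \eqref{e:split}.

The third term has average at most $2E_3\norm h$ in absolute value, where
\[
E_3=\norm w_\infty[(1-\chi)|v|^2]^{1/2},\qquad\E E_3\le C\sqrt{\varepsilon\log d}.
\]
Finally, $\norm{G(z)-T_{f_3}^+z}\le E_3$ for $f_3=1-\chi W$. So Lemma~\ref{l:conc} gives
\[
\E\norm{G(z)-\Gamma(z)}\le(C\varepsilon^{-3}\log d)^{C_0}R^{-c_0}+2\E E_3 .
\]

Take $\varepsilon$ to be a sufficiently small absolute power of $1/R$, and $W_0=(\delta+1/R)^{-1/8}$. Let $E_1$ be the sum of the coefficients of $\norm h^2$ in the errors above, and let $E_2=2E_3+\norm{G(z)-\Gamma(z)}$. This proves the general claim.

If $z=x$, then $G(z)=\Gamma(z)=0$ and $W=1$, so $\cJ\ge-C_0|\Delta|^2$. The last term of \eqref{e:split} can then be replaced by $-C_0(1-\chi)|\Delta|^2$ and absorbed into $f_1$.
\end{proof}

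\subsection{PIE follows the mean flow}

We call a deterministic vector $z^\star$ \emph{stable} if
\[
c\le|z_j^\star|\le1,\qquad\Gamma(z^\star)=0,\qquad H_{z^\star}(h)\ge c\min_{\theta\in\RR}\norm{h-i\theta z^\star}^2\ \text{ for all }h .
\]
By Lemmas~\ref{l:gap} and~\ref{l:gauss}(c), the object $x$ is stable. A \emph{reference curve} from $z^0$ to $z^\star$ is a deterministic $C^1$ map $Z:[0,d]\to\CC^{\cG}$ with $Z(0)=z^0$ and
\begin{equation}\label{e:curve}
\begin{gathered}
\norm Z_\infty+\norm{Z'}\le C,\qquad\min_s\norm Z_s\ge c,\qquad\norm{Z'+\Gamma(Z)}\le Cd^{-1/8},\\
\dist(Z(\tau),z^\star)\le C_1e^{-c_1\tau},
\end{gathered}
\end{equation}
where $C_1\ge1$ and $c_1>0$ are constants of the same kind as $C,c$.

Let $\alpha=\sup_t\alpha_t$ and $\tau_t=\sum_{i<t}\mu_i$. On $\mathcal E$ we have $\alpha_t/(3\log d)\le\mu_t\le C\alpha_t$. We write $\E_t$ for the expectation given $\eta$ and $z^0,\dots,z^t$.

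\begin{lemma}\label{l:track}
Let $Z$ be a reference curve to a stable point, and let $\delta\in(0,1)$. Except with probability
\[
C\big(\delta^{c_0}+\delta^{-2}(R^{-c_0}+\alpha)\big)\log^{C_0}d,
\]
the event $\mathcal E$ occurs and $\norm{z^t-Z(\tau_t)}\le\delta$ for all $t$ with $\tau_t\le\log d$.
\end{lemma}

\begin{proof}
We may assume $\alpha\le c\delta^2$. Apply Proposition~\ref{p:exp} at each $Z(\tau)$ to obtain $E_1(\tau)$ and $E_2(\tau)$. By Fubini's theorem and Markov's inequality, we may restrict to those $\eta\in\mathcal E$ for which $\int_0^{\log d}E_1\le1$. Fix such an $\eta$. Since $H_{\zeta z^\star}\ge0$ for $|\zeta|=1$, Lemma~\ref{l:gauss}(d) gives
\[
H_{Z(\tau)}(h)\ge-Ce^{-c_1\tau/4}\norm h^2 .
\]

The errors $e_t=z^t-Z(\tau_t)$ satisfy $e_0=0$ and
\[
e_{t+1}=e_t-\int_{\tau_t}^{\tau_{t+1}}\big(g_{s_t}(z^t)+Z'(\tau)\big)\,d\tau .
\]
Suppose that $\norm{e_t}\le\delta/2$ and $\tau_{t+1}\le\log d$. By \eqref{e:basic}, the integrand has norm at most $C\alpha_t/\mu_t$. On the interval of integration, $h(\tau)=z^t-Z(\tau)$ satisfies $\norm{h(\tau)-e_t}\le C\alpha_t\le\delta/2$. Therefore
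\begin{align*}
\E_t\norm{e_{t+1}}^2&\le\norm{e_t}^2-2\int_{\tau_t}^{\tau_{t+1}}\RE\ip{G(z^t)+Z'(\tau)}{h(\tau)}\,d\tau+C\alpha_t^2\\
&\le(1+\lambda_t)\norm{e_t}^2+\lambda_t'.
\end{align*}
The second line uses Proposition~\ref{p:exp} and \eqref{e:curve}, with
\[
\lambda_t=4\int_{\tau_t}^{\tau_{t+1}}(Ce^{-c_1\tau/4}+E_1)\,d\tau,\qquad\lambda_t'=2\int_{\tau_t}^{\tau_{t+1}}(E_2+Cd^{-1/8})\,d\tau+C\alpha_t^2(1+\lambda_t).
\]
Summing over the $t$ with $\tau_{t+1}\le\log d$ gives $\sum\lambda_t\le C$ and $\sum\alpha_t^2\le3\alpha\log^2d$. Stop the process when $\norm{e_t}$ first exceeds $\delta/2$. The stopped squared error has mean at most $C\sum\lambda'_t$, so stopping has probability at most $C\delta^{-2}\sum\lambda_t'$. Averaging over $\eta$ and using $R\le d$ completes the proof.
\end{proof}

We now fix the parameters for both theorems. Suppose that a reference curve to a stable point $z^\star$ is given. Let
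\[
\delta_0=c_2\log^{-B_1}d,\qquad\delta=\sqrt p\,\delta_0/4 .
\]
First choose the absolute constant $B_1$ large and $c_2$ small. Then choose the absolute constant $B$ and the constant $C$ of the theorems large, and suppose that $R$ and $1/\alpha$ are at least $C\log^Bd$. In particular, $d\ge R\ge C$.

Let $t_1$ be the first $t$ with $C_1e^{-c_1\tau_t}\le\delta$, or $\infty$ if there is none. It depends only on $\eta$. On $\mathcal E$ we have $\tau_t\le c_1^{-1}\log(C_1/\delta)+1\le\log d$ for all $t\le t_1$. Apply Lemma~\ref{l:track}, and apply Proposition~\ref{p:exp} at $z^\star$ with radius $\delta_0$, together with Markov's inequality and \eqref{e:basic}. We conclude that, with probability at least $1-p/2$, the event $\mathcal E$ and the following two statements hold.
\begin{itemize}
\item[(S1)] $\norm{z^t-Z(\tau_t)}\le\delta$ for all $t\le t_1$. In particular, $\dist(z^{t_1},z^\star)\le2\delta$ if $t_1<\infty$.
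\item[(S2)] Let $z=\zeta z^\star+h$ with $|\zeta|=1$ and $\norm h=\dist(z,z^\star)\le\delta_0$. Then $\RE\ip{G(z)}h\ge c\norm h^2$, provided that $z^\star=x$ or $\norm h\ge\delta_0/2$.
\end{itemize}

\subsection{Proof of Theorem~\ref{t:main}}

Multiplying $x$ by a unimodular constant, we may assume $\zeta=1$ in \eqref{e:seed}. The central step is global convergence of the mean flow.

\begin{proposition}\label{p:flow}
For $d\ge C$, with probability at least $1-p/4$ over $z^0$, there is a reference curve from $z^0$ to $x$.
\end{proposition}

\begin{proof}
We first treat the random part of $z^0$ as exactly orthogonal to everything else. Consider pairs $Y=(Y^1,Y^2)$ of vectors in $\CC^{\cG}$, with $\ip\cdot\cdot$ and $\ip\cdot\cdot_s$ summed over the two components. Let $X=(x,0)$. Define $n_s,\sigma_s,\rho_s,\gamma_s,\beta_s$ and $\Gamma$ by the earlier formulas and \eqref{e:mean}, with $(Y,X)$ in place of $(z,x)$. Lemma~\ref{l:gauss} applies in this space. So does Lemma~\ref{l:gap} with $X$ in place of $z$, because $\av_s\norm{Y^2}_s^2\ge\nu\norm{Y^2}^2$.

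By Peano's theorem, there is a maximal solution in $\{\min_sn_s>0\}$ of
\[
Y'=-\Gamma(Y),\qquad Y(0)=(z^0\circ1_U,\,1_{\cG\setminus U}).
\]

\emph{Step 1: an invariant half-plane.} Put $q=\RE(Y^1/x)$ and $a_j=\av_s\kappa_s(j)(1-\gamma_s)\le1$. Then $(Y^2_j)'=-a_jY^2_j$ and
\begin{equation}\label{e:coop}
q_j'=-a_jq_j+\av_s\Big(\kappa_s(j)\,\beta_s\,\frac1d\sum_l\kappa_s(l)|x_l|^2q_l\Big).
\end{equation}
Along the solution, this is a linear system for $q$ with nonnegative off-diagonal coefficients. Since $q(0)\ge\nu1_U$, we get $q\ge\nu e^{-\tau}1_U$. Also $Y^2\ge e^{-\tau}1_{\cG\setminus U}$. Hence $n_s\ge ce^{-\tau}$. Moreover,
\begin{equation}\label{e:norm}
\tfrac12\big(\norm Y^2\big)'=-\av_s\big(n_s^2-n_sb_s\Psi(\rho_s)\big)\le-\nu\norm Y^2+\norm Y ,
\end{equation}
so $\norm Y\le1/\nu$. The solution therefore exists for all $\tau\ge0$, and $\norm{Y'}\le\av_s(n_s+2b_s)\le C$.

On $[0,1]$ we have $\beta_s\ge c$, and so $q'\ge-q+cKq$. By (A2),
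\[
q(1)\ge e^{-1}e^{cK}q(0)\ge cK^mq(0)\ge c .
\]
All entries of $q$ stay positive from then on.

\emph{Step 2: a Lyapunov function.} For $\tau\ge1$, let
\[
\Phi=\frac12\norm Y^2-\frac1d\sum_j|x_j|^2\log q_j .
\]
Then $\Phi(1)\le C$. Also $\Phi\ge0$, since $|Y_j^1|\ge|x_j|q_j$ and $q_j^2/2\ge\log q_j$. The Cauchy--Schwarz inequality gives
\[
\Big(\frac1d\sum_j\kappa_s(j)\frac{|x_j|^2}{q_j}\Big)\Big(\frac1d\sum_l\kappa_s(l)|x_l|^2q_l\Big)\ge b_s^4 .
\]
Together with \eqref{e:coop} and \eqref{e:norm}, this yields
\[
-\Phi'\ge\av_s\big(n_s^2-n_sb_s\Psi(\rho_s)-(1-\gamma_s)b_s^2+\beta_sb_s^4\big).
\]
With $r=n_s/b_s$, and with $\Psi,\Psi'$ evaluated at $\rho_s$, the $s$th term equals
\[
b_s^2\Big(\frac{(r-1)^2(r+1)}r+r(1-\Psi)+\frac{2(1-\rho_s)\Psi'-(1-\Psi)}r\Big).
\]
The last fraction is nonnegative by \eqref{e:psi}, because $\pi/8>1/4$. So the term is at least $\ell_s/2$. Lemmas~\ref{l:gauss}(a) and~\ref{l:gap} now give $-\Phi'\ge c\dist(Y,X)^2$, and hence
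\begin{equation}\label{e:int}
\int_1^\infty\dist(Y(\tau),X)^2\,d\tau\le C .
\end{equation}

\emph{Step 3: exponential convergence.} Taking expectations in \eqref{e:scalar} with $u=v$ gives
\[
\RE\ip{\Gamma(X+h)}h\ge H_X(h)-C\norm h^3 .
\]
By Lemmas~\ref{l:gauss}(c) and~\ref{l:gap} and phase equivariance, there is $c_3>0$ with the following property. Whenever $\dist(Y,X)\le c_3$, the upper right derivative of $\dist(Y,X)^2$ is at most $-c\dist(Y,X)^2$. We take $c_3$ so small that also $n_s\ge b_s/2$ and $\gamma_s\le3/4$ in this region. By \eqref{e:int}, the region is entered at a time $\tau^\star\le C$. It follows that $\dist(Y,X)\le Ce^{-c\tau}$ and $n_s\ge c$ for all $\tau$.

Up to time $\tau^\star$, Gronwall's inequality bounds all entries of $Y$ by $C$. Afterwards, an entry of modulus greater than $2$ decreases in modulus, since $1-\gamma_s\ge1/4$ and $|\beta_s\sigma_s|\le1/2$. So $\norm Y_\infty\le C$ at all times.

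\emph{Step 4: the random start.} Let $\xi=z^0\circ1_{\cG\setminus U}$ and $Z=Y^1+Y^2\circ\xi$. Then $Z(0)=z^0$. Since $Y^2$ vanishes on $U$,
\[
\norm Z_s^2=\norm Y_s^2+2\RE\ip{Y^2\circ\xi}{Y^1}_s,\qquad\ip Zx_s=\ip YX_s+\ip{Y^2\circ\xi}x_s .
\]
The curve $Y$ does not depend on $\xi$. Each correction is therefore a sum of at most $d$ independent centered terms of size at most $C/d$, and it is $C$-Lipschitz in $\tau$. Apply Hoeffding's inequality for each $s$ and each $\tau\in[0,d]\cap d^{-1}\mathbb Z$. Except with probability $Cd^3e^{-c\sqrt d}\le p/4$, all corrections are at most $Cd^{-1/4}$ on $[0,d]$.

In the range $c\le n_s\le C$, the coefficients $\gamma_s$ and $\beta_s\sigma_s$ are H\"older continuous of order $1/2$ in $(n_s^2,\sigma_s)$. Thus $\norm{Z'+\Gamma(Z)}\le Cd^{-1/8}$. The other conditions in \eqref{e:curve} follow from the corresponding bounds for $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
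Condition on a $z^0$ for which the reference curve exists, and suppose that $\mathcal E$, (S1) and (S2) hold with $z^\star=x$. These events do not depend on the positions $s_t$ with $t\ge t_1$. For $t<t_1$, (S1) gives $\dist(z^t,x)\le2C_1e^{-c_1\tau_t}$.

Now let $t\ge t_1$ and $D_t=\dist(z^t,x)^2$. If $D_t\le\delta_0^2$, then (S2), \eqref{e:basic} and $\alpha_t^2\le3\alpha\mu_t\log d$ give
\[
\E_tD_{t+1}\le(1-2c\mu_t+\alpha_t^2)D_t\le e^{-c\mu_t}D_t .
\]
So $e^{c(\tau_t-\tau_{t_1})}D_t$, stopped when it first exceeds $\delta_0^2$, is a nonnegative supermartingale. By the maximal inequality, it exceeds $\delta_0^2$ with probability at most $4\delta^2/\delta_0^2=p/4$. Otherwise,
\[
\dist(z^t,x)\le\delta_0e^{-c(\tau_t-\tau_{t_1})/2}\qquad\text{for all }t\ge t_1 .
\]
The definition of $t_1$ gives $\delta_0\le Ce^{-c_1\tau_{t_1}}$. Hence $\dist(z^t,x)\le Ce^{-c\tau_t}$ for all $t$. Finally, $\tau_t\ge(3\log d)^{-1}\sum_{i<t}\alpha_i$, and the failure probabilities add up to at most $p$.
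\end{proof}

\subsection{Proof of Theorem~\ref{t:trap}}

Here (A2) holds with $\nu=\nu(\omega,D)$, and $R=d$ satisfies the required lower bound for large $d$. The object will be unimodular, so $b_s^2=\av_s\kappa_s(j)=\varpi$. Define
\[
\mathrm e(j)=\exp(2\pi ij_1/N),\qquad\mathfrak m=\frac1{\varpi d}\sum_j|\varphi_j|^2\mathrm e(j).
\]
On the support of $\varphi$ we have $|\mathrm e(j)-1|\le2\pi\omega$, so $|\mathfrak m-1|\le2\pi\omega$. Since $\mathcal R=\cG$,
\begin{equation}\label{e:char}
\ip{\mathrm e\circ x}x_s=\varpi\mathfrak m\,\mathrm e(s),\qquad\av_s\kappa_s(j)\mathrm e(s)=\varpi\bar{\mathfrak m}\,\mathrm e(j).
\end{equation}
The trap is a copy of the object whose phase has one extra turn.

\begin{lemma}\label{l:twist}
Let $\omega_0$ be small enough, and let $|x_j|=1$ for all $j$. Then $z^\star=r_\star\,\mathrm e\circ x$, with $r_\star=\Psi(|\mathfrak m|^2)$, is stable.
\end{lemma}

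\begin{proof}
At $z^\star$ we have $\rho_s=|\mathfrak m|^2$ and $1-\gamma_s=2|\mathfrak m|^2\Psi'(|\mathfrak m|^2)/r_\star$. Hence $\Gamma_s(z^\star)=z^\star\circ\lambda_s$, where
\[
\lambda_s(j)=\frac{2\Psi'(|\mathfrak m|^2)}{r_\star}\big(|\mathfrak m|^2-\mathfrak m\,\mathrm e(s-j)\big).
\]
By \eqref{e:char}, $\av_s\kappa_s\circ\lambda_s=0$, so $\Gamma(z^\star)=0$. On the support of $\kappa_s$ we have $|\lambda_s|\le C_0\omega$ and $|z^\star-\mathrm e(s)x|\le C_0\omega$.

Write $h=z^\star\circ(a+i\vartheta)$ with real vectors $a,\vartheta$. Let $\theta_s$ be the $\kappa_s$-weighted mean of $\vartheta$, and put $h_s=h-i\theta_sz^\star$. Then $\IM\ip{h_s}{z^\star}_s=0$, so $|\IM\ip{h_s}{\mathrm e(s)x}_s|\le C_0\omega b_s\norm{h_s}_s$. Comparing $z^\star$ with $\mathrm e(s)x$ by Lemma~\ref{l:gauss}(c) and (d) gives
\[
H_{s,z^\star}(h_s)\ge(\tfrac12-C_0\omega^{1/4})\norm{h_s}_s^2 .
\]
Write $\Sigma_s(f)=r_\star^2d^{-1}\sum_j\kappa_s(j)f_j$, so that $\norm{h_s}_s^2=\Sigma_s(a^2+(\vartheta-\theta_s)^2)$. By Lemma~\ref{l:gauss}(e),
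\[
H_{s,z^\star}(h)-H_{s,z^\star}(h_s)=\Sigma_s\big(-2\theta_sa\IM\lambda_s+(2\theta_s\vartheta-\theta_s^2)\RE\lambda_s\big).
\]
We add $\Sigma_s(2\vartheta a\IM\lambda_s-\vartheta^2\RE\lambda_s)$ to the right-hand side. This does not change the average over $s$, because $\av_s\kappa_s\circ\lambda_s=0$. The result is
\[
\Sigma_s\big(2(\vartheta-\theta_s)a\IM\lambda_s-(\vartheta-\theta_s)^2\RE\lambda_s\big)\ge-C_0\omega\norm{h_s}_s^2 .
\]
For small $\omega_0$ we obtain $H_{z^\star}(h)\ge\frac14\av_s\norm{h_s}_s^2$, and Lemma~\ref{l:gap} completes the proof.
\end{proof}

\begin{lemma}\label{l:object}
For $d\ge C$ there is an object with entries in $\{1,e^{\pm i(\pi+\varepsilon)/2}\}$ that admits a reference curve $Z$ from $(1,\dots,1)$ to $z^\star$ with $\dist(Z(\tau),x)\ge3/4$ for all $\tau$.
\end{lemma}

\begin{proof}
The triangle spanned by the three values contains a disc about $0$ of some radius $a=a(\varepsilon)\in(0,1/2]$. We can therefore draw the $x_j$ independently from these values with $\E\bar x_j=a\,\mathrm e(j)$. The variables
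\[
\xi_j=\frac{1-a\,\mathrm e(j)x_j}{\sqrt{1-a^2}}
\]
are bounded and satisfy $\E\xi_j\bar x_j=0$ and $\E|\xi_j|^2=1$. By Hoeffding's inequality, for large $d$ we can fix a realization of $x$ such that, for all $s$,
\begin{equation}\label{e:orth}
|\ip\xi x_s|+|\ip\xi{\mathrm e\circ x}_s|+\big|\norm\xi_s^2-\varpi\big|\le d^{-1/4}.
\end{equation}

Let $Z=a_1\,\mathrm e\circ x+a_2\xi$, where $a_1(0)=a$, $a_2(0)=\sqrt{1-a^2}$ and
\[
a_1'=-\varpi\Big(1-\gamma-\frac{2|\mathfrak m|^2\Psi'(\rho)}r\Big)a_1,\qquad a_2'=-\varpi(1-\gamma)a_2 .
\]
Here $r=(a_1^2+a_2^2)^{1/2}$, $\rho=|\mathfrak m|^2a_1^2/r^2$ and $\gamma=(\Psi(\rho)-2\rho\Psi'(\rho))/r$. Then $Z(0)=(1,\dots,1)$, and a direct computation gives
\[
r'=-\varpi\big(r-\Psi(\rho)\big),\qquad\Big(\frac{a_2}{a_1}\Big)'=-\frac{2\varpi|\mathfrak m|^2\Psi'(\rho)}r\,\frac{a_2}{a_1}.
\]
Thus $r$ stays in $[\pi/4,1]$ and the solution exists for all times. The ratio $a_2/a_1$ decays exponentially. Hence $\rho\to|\mathfrak m|^2$, $r\to r_\star$ and $Z\to z^\star$ exponentially.

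If the left-hand side of \eqref{e:orth} were zero, \eqref{e:mean} and \eqref{e:char} would give $Z'=-\Gamma(Z)$ exactly. H\"older continuity of the coefficients, as in Step 4 of Proposition~\ref{p:flow}, therefore gives $\norm{Z'+\Gamma(Z)}\le Cd^{-1/8}$. The other conditions in \eqref{e:curve} follow from the bounds on $r$ and \eqref{e:orth}. Finally, $\ip{\mathrm e\circ x}x=0$ and $\varpi\ip\xi x=\av_s\ip\xi x_s$. So $\dist(Z,x)\ge1-|\ip Zx|\ge1-Cd^{-1/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:trap}]
Take $x$ and $Z$ from Lemma~\ref{l:object}, and suppose that $\mathcal E$, (S1) and (S2) hold, with $\delta_0\le1/4$. By (S1), $\dist(z^t,x)\ge1/2$ for $t\le t_1$. Since $\ip{z^\star}x=0$, every point of the compact set
\[
\mathcal N=\{z:\dist(z,z^\star)\le\delta_0\}
\]
satisfies $\dist(z,x)\ge1/2$. At a boundary point $\zeta z^\star+h$ of $\mathcal N$, (S2) and \eqref{e:descent} show that a short move in the direction $-h$ decreases $\mathcal L$. The minimum of $\mathcal L$ over $\mathcal N$ is therefore attained in the interior, at a local minimizer.

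It remains to bound the probability of leaving $\mathcal N$ after $t_1$. Let $D_t=\dist(z^t,z^\star)^2$, so that $D_{t_1}\le\delta_0^2/4$. While $z^t\in\mathcal N$, \eqref{e:basic} gives $|D_{t+1}-D_t|\le C\alpha_t\le\delta_0^2/4$. If $\delta_0^2/4\le D_t\le\delta_0^2$, then (S2) gives
\[
\E_tD_{t+1}-D_t\le-2c\mu_tD_t+C\alpha_t^2\le-c\,\alpha_t\delta_0^2/\log d .
\]
Fix $t_0\ge t_1$, and let $\lambda=c_4\delta_0^2/(\alpha_{t_0}\log d)$ with $c_4$ small. The steps are nonincreasing, and $e^a\le1+a+a^2$ for $|a|\le1$. Hence $e^{\lambda D_t}$, $t\ge t_0$, is a supermartingale until $D_t$ leaves $[\delta_0^2/4,\delta_0^2]$. If $D_{t_0}\in[\delta_0^2/4,\delta_0^2/2]$, the probability of leaving through the upper end is at most
\[
e^{-\lambda\delta_0^2/2}\le\exp(-\alpha_{t_0}^{-1/2}),
\]
where we used $\alpha\le(c_4\delta_0^4/(2\log d))^2$. Every exit from $\mathcal N$ before time $T$ ends such an excursion for some $t_0<T$. A union bound over $t_0$ completes the proof.
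\end{proof}

\section{Conclusions}\label{s:concl}

With a speckle probe, PIE synchronizes the phases of overlapping regions. From the flat start it recovers objects whose phase range is below $\pi$, and for any larger range it can settle in a twisted copy of the object. Starting from one seed patch avoids this and leaves the phases elsewhere unrestricted.

Several questions remain open. We have not optimized the exponent $B$ or tracked the dependence on $\nu$. The theorems therefore do not cover a step parameter or a number of patterns independent of $d$, nor probes that cover a vanishing fraction of the field. The seed must also have a fixed relative area, so a completely random start is not covered. Noisy data and an unknown probe require further work.

\end{document}
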